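\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\cB}{\mathcal B}
\newcommand{\cQ}{\mathcal Q}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\med}{med}

\title{A Logarithmic Depth Barrier for Gradient Attacks\\ on Random Neural Networks with General Activations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a random neural network of bounded depth, one gradient step finds an adversarial example. Montanari and Wu proved this for very general activations, and asked what happens at large depth once the output is balanced. We show that their theorem cannot be extended to any depth $L\gg\log d$, where $d$ is the input dimension. For each such depth sequence there is a fixed $C^1$ activation with bounded derivative for which the balanced network has adversarial examples at distance $O(1)$, but none along the gradient within distance $o(\sqrt d)$. A width polynomial in $d$ and $L$ suffices.

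More precisely, we give an exact criterion for Lipschitz activations in the ordered phase. Let $Z_L$ be the Galton--Watson process whose offspring probabilities are the squared Hermite coefficients of the activation, and let $m_L=\E[Z_L\mid Z_L>0]$. The gradient step succeeds if and only if $m_L=o(d)$. Hence it always succeeds at depth $O(\log d)$, and it succeeds at all depths exactly under the $x\log x$ condition of branching process theory. We also show that finding an adversarial example at distance $r$ takes $m_L/r^2$ adaptive gradient queries, up to a factor $d^{o(1)}$, whereas $2d$ function values suffice at every depth.
\end{abstract}

\section{Introduction}

Neural network classifiers can be made to change their decision by perturbations that are tiny compared with the input \cite{szegedy}. These \emph{adversarial examples} are also easy to compute. Given a model $f:\R^d\to\R$ and an input $x$ with $\|x\|=\sqrt d$, the Euclidean version of the fast gradient sign method (FGSM) of \cite{gss} returns
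\begin{equation}\label{eq:fgsm}
x^s=x-\tau s_d\nabla f(x),
\end{equation}
where $\tau\in\{\pm1\}$ is the label assigned to $x$ and $s_d>0$ is a step size. The aim is to change the label while keeping $\|x^s-x\|=o(\sqrt d)$.

A series of papers explains the success of \eqref{eq:fgsm} on networks with Gaussian weights. Daniely and Schacham \cite{ds} treated ReLU networks of rapidly decreasing width, Bubeck et al.\ \cite{bcgt} two-layer networks, and Bartlett, Bubeck and Cherapanamjeri \cite{bbc} multi-layer ReLU networks. Montanari and Wu \cite{mw} removed the upper bounds on the width and almost all assumptions on the activation. Their theorem covers, in particular, every non-constant $C^1$ function with polynomially bounded derivative. Daniely and Mehalel \cite{dm} recently obtained a result for convolutional networks with $C^2$ activations. The multi-layer theorems in these papers are stated for bounded depth.

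Some restriction on depth is needed, because a very deep network can be nearly constant and so have no adversarial examples \cite{bbc}. Montanari and Wu observed that this obstruction disappears if the network is \emph{balanced}, so that each label is taken on a constant fraction of the sphere. Adversarial examples then exist by isoperimetry. They left open whether FGSM needs subexponential depth in order to find them \cite[Remark 5.2]{mw}.

It is well known that gradients can mislead an attacker. Gradient masking is documented in \cite{acw,tcbm}, where gradient averaging and finite differences are used as remedies. It can be forced by inserting a fine staircase function into the model \cite{goodfellow}. Balduzzi et al.\ \cite{balduzzi} showed that the gradients of deep rectifier networks decorrelate between inputs. Query lower bounds for black-box attacks appear in \cite{gu}. These works do not decide the question above. There the activation is fixed as $d$ grows, and by \cite{mw} a fixed activation from their class cannot mask the gradient at bounded depth.

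Our analysis is closest to the literature on infinitely wide networks. The covariance of such a network is an iterate of a power series determined by the activation \cite{dfs}. Its behavior at large depth falls into an ordered, a critical and a chaotic phase \cite{poole,dmsv}. Liang and Tran-Bach \cite{lt} identified this iterate with the generating function of a Galton--Watson process, and used the Kesten--Stigum condition to describe its rescaled limit in the chaotic phase. We use their correspondence in the ordered phase. There the raw output becomes constant exponentially fast, so balancing is needed.

For ordered activations and sufficiently large polynomial width, we prove the following.
\begin{description}
\item[Logarithmic depth is the limit.] FGSM succeeds for every activation if $L=O(\log d)$. If $L/\log d\to\infty$, it fails for some $C^1$ activation with bounded derivative, simultaneously for all step sizes. This activation can be an arbitrarily small $C^1$ perturbation of the normalized logistic function.
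\item[An exact criterion.] Success is decided by one number $m_L$, the mean size of a branching process conditioned on survival. The attack works at all depths, including exponential ones, exactly when the activation satisfies an $x\log x$ condition.
\item[A lower bound for adaptive gradient attacks.] With $N$ exact gradient queries, the smallest attainable perturbation is $\max\{1,\sqrt{m_L/N}\}$, up to a factor $d^{o(1)}$. Plain gradient averaging attains it. In our example, polynomially many queries are not enough.
\item[Finite differences always work.] A single step along a finite-difference gradient finds an adversarial example of essentially constant size, at every depth.
\end{description}

Section \ref{sec:one} states the result for one step, and Section \ref{sec:many} the result for many queries. They are proved in Sections \ref{sec:proofmany} and \ref{sec:proofone}. Section \ref{sec:fd} treats finite differences. The proofs of three supporting lemmas are in the appendix.

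\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean and operator norms, and $G$ for a standard normal variable. Limits are taken as $d\to\infty$, and inequalities are asserted for large $d$. ``With high probability'' means with probability tending to one. The positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on the activation and on the fixed exponents $K,\delta$ below. In particular, they do not depend on the depth. We use Bernstein's inequality, Dudley's inequality, Gaussian concentration and the norm bound for Gaussian matrices as in \cite{vershynin}.

\section{Balanced multi-layer networks}\label{sec:one}

We use the model of \cite[Section 5]{mw}, with $L=L(d)$ hidden layers of common width $n=n(d)$:
\[
f(x)=W_{L+1}\sigma(W_L\sigma(\cdots\sigma(W_1x)\cdots)).
\]
All weights are independent centered Gaussians. Their variance is $1/d$ in $W_1$ and $1/n$ in the other layers. Gradients are computed by the chain rule, with $\sigma':=0$ where the derivative does not exist.

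Let $\med(f)$ be the smallest median of $f$ under the uniform law on the sphere of radius $\sqrt d$. The \emph{balanced network} is $\bar f=f-\med(f)$. Fix $x$ with $\|x\|=\sqrt d$ and put $\tau=\sign\bar f(x)$. A point $x'\in\R^d$ is \emph{adversarial} if $\sign\bar f(x')\ne\tau$.

We say that FGSM \emph{succeeds} if, for some deterministic step sizes $s_d$, the point \eqref{eq:fgsm} is adversarial with high probability and $\|x^s-x\|/\|x\|\to0$ in probability. These are the two limits established in \cite[Theorem 5.1]{mw}. We say that FGSM \emph{fails} if, for every $r=o(\sqrt d)$, with high probability the line $x+\R\nabla f(x)$ contains no adversarial point within distance $r$ of $x$.

An activation $\sigma$ is \emph{ordered} if it is Lipschitz and
\begin{equation}\label{eq:ordered}
\E\sigma(G)^2=1,\qquad \lambda^2<\chi<1,\qquad\text{where}\quad \chi=\E\sigma'(G)^2,\quad \lambda=\E[G\sigma(G)\sigma'(G)].
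\end{equation}
Let $p_k$, $k\ge0$, be the squared coefficients of $\sigma$ in the orthonormal Hermite basis. Then $\sum p_k=1$ and $\sum kp_k=\chi$. Let $\kappa(q)=\sum p_kq^k$, let $\kappa_L$ be its $L$-th iterate, and define
\[
m_L=\frac{\chi^L}{1-\kappa_L(0)}.
\]
If $(Z_\ell)$ is the Galton--Watson process with offspring law $(p_k)$ and $Z_0=1$, then $m_L=\E[Z_L\mid Z_L>0]\ge1$.

\begin{theorem}\label{thm:one}
Assume $n\ge(dL)^8$. Then the following hold.
\begin{enumerate}
\item For every ordered activation, FGSM succeeds if $m_L/d\to0$, and fails if $\liminf m_L/d>0$.
\item If $L=O(\log d)$, FGSM succeeds for every ordered activation, with a perturbation of size $d^{o(1)}$.
\item If $L/\log d\to\infty$, there is an ordered $C^1$ activation $\sigma$, not depending on $d$, such that $\log m_L/\log d\to\infty$. In particular, FGSM fails. Given any ordered $\sigma_0\in C^1$, one can take $\sigma$ proportional to $\sigma_0+\sigma_1$, with $\|\sigma_1\|_\infty+\|\sigma_1'\|_\infty$ arbitrarily small.
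\item For a given ordered activation, FGSM succeeds for every depth sequence $L(d)$ if and only if
\begin{equation}\label{eq:xlogx}
\sum_{k\ge1}p_k\,k\log k<\infty .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}
The normalization in \eqref{eq:ordered} keeps the pre-activations at unit variance. The condition $\chi<1$ defines the ordered phase. The condition $\lambda^2<\chi$ says that radial perturbations decay faster than angular ones.

The last condition is automatic if $\chi<1$ and $\sigma$ is a constant plus a function $g$ that is odd, increasing, and concave on $\R_+$. Indeed, then $0\le\lambda\le\E g(G)^2\le\chi$ by the Poincar\'e inequality. The normalized logistic function has this form and satisfies $0<\sigma'<\sigma$, so it is ordered.
\end{remark}

\begin{remark}\label{rem:example}
Here is an explicit counterexample. For a small constant $b>0$, take
\[
\sigma(s)\ \propto\ \frac1{1+e^{-s}}+b\sum_{j\ge1}\frac{\sin(\omega_js)}{j^2\omega_j},\qquad \omega_j=\exp(2^j).
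\]
We show in Section \ref{sec:proofone} that $\log m_L\ge cL/(\log L)^4$ for large $L$. So FGSM fails at depth $\lceil\log^2d\rceil$ and width $d^9$. By \cite{mw}, it succeeds on $f$ at every fixed depth.
\end{remark}

\begin{remark}
Let $G,G_q$ be standard normals with correlation $q$. The Hermite expansion gives
\[
\int_0^1\frac{\E(\sigma'(G)-\sigma'(G_q))^2}{1-q}\,dq=2\sum_{k\ge2}kp_k\sum_{i=1}^{k-1}\frac1i .
\]
Thus \eqref{eq:xlogx} is a mean-square Dini condition on $\sigma'$. It holds if $\sigma'$ is H\"older or has bounded variation. The answer to the question in \cite{mw} therefore depends on a regularity property that plays no role at bounded depth.
\end{remark}

\begin{remark}
The counterexample satisfies the assumptions of \cite{mw} on the activation and the weights. Our positive results are narrower than theirs in two respects: they need \eqref{eq:ordered}, and they need polynomial width. We make no claim about the critical and chaotic phases, and we have not optimized the exponent $8$.
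\end{remark}

\subsection{Proof technique}

The following informal calculation explains the role of $m_L$. At infinite width, and with inputs rescaled to the unit sphere, $f$ is a Gaussian process with covariance $\kappa_L(\ip{y,y'})$. The balanced output has size $S=(1-\kappa_L(0))^{1/2}$, and each tangential derivative has variance $\chi^L$. Given the gradient, a move by an angle $\theta$ along it changes the output on average by about
\[
\sqrt d\,\chi^{-L/2}\kappa_L'(\cos\theta)\sin\theta .
\]
In the ordered phase $\kappa_L'(\cos\theta)=S^2\theta^{-o(1)}$ as $\theta\to0$, uniformly in $L$. So the change, in units of $S$, is about $\theta\sqrt{d/m_L}$. Only a fraction $1/m_L$ of the variance of the gradient describes how the network changes over finite distances.

The remaining variance comes from depth. The layers contract their inputs geometrically, so layer $\ell$ resolves $\sigma$ only down to a scale $e^{-O(\ell)}$. Finer oscillations of $\sigma'$ act as noise in the gradient and hardly affect the values. The noise added by one layer tends to zero with $\ell$, but it is summable only under \eqref{eq:xlogx}.

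At finite width, $S$ is exponentially small in $L$, so an additive Gaussian process approximation is of no use. We instead follow the angles between chords and tangent vectors through the layers. This gives estimates with small \emph{relative} error. We then use Gaussian conditioning, as in \cite{mw}, but only on the output layer. This makes it possible to handle many adaptive queries.

\section{Attacks with many gradient queries}\label{sec:many}

Fix $K\ge1$, and let $\eta_0=\eta_0(\sigma)>0$ be the constant of Lemma \ref{lem:geometry}. An \emph{$N$-query attack} is a randomized procedure, with no limit on computation, that is given $x$, $\tau$ and the hidden weights $W_1,\dots,W_L$. It adaptively chooses $N$ points of the grid
\begin{equation}\label{eq:grid}
\{x'\in x+d^{-K}\mathbb Z^d:\ \|x'-x\|\le\eta_0\sqrt d\},
\end{equation}
and receives the exact gradient of $f$ at each of them. It then returns a unit vector $v$. It \emph{succeeds at radius $r$} if the segment $\{x+sv:|s|\le r\}$ contains an adversarial point. Thus the final line search is free.

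\begin{theorem}\label{thm:many}
Let $\sigma$ be ordered, $N\le d^K$, $n\ge(dLN)^8$, and $1\le r=o(\sqrt d)$. Put $\theta=r/\sqrt d$.
\begin{enumerate}
\item Suppose that $Nr^2/m_L\le\theta^\delta$ for some fixed $\delta>0$. Then the probability of success at radius $r$ tends to zero, uniformly over $N$-query attacks. This remains true if the attack may return $N_{\rm out}$ directions, provided $\theta\log N_{\rm out}\to0$.
\item Suppose that $Nr^2/m_L\to\infty$ and $r\to\infty$. Then there are deterministic grid points $x_1=x,\dots,x_{N'}$, with $N'\le N$, such that with high probability
\[
x-\tau r\chi^{-L/2}\frac1{\sqrt{N'}}\sum_{i=1}^{N'}\nabla f(x_i)
\]
is adversarial and lies within distance $Cr$ of $x$.
\end{enumerate}
\end{theorem}

\begin{remark}
The first claim covers projected gradient descent on $\tau f$, with sign steps, momentum, restarts or averaging, when the iterates are stored to $O(\log d)$ bits. For the activation in the third claim of Theorem \ref{thm:one}, the condition on $m_L$ holds for every $K$ and every $1\le r=o(\sqrt d)$.
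\end{remark}

\section{Proof of Theorem \ref{thm:many}}\label{sec:proofmany}

Write $m=m_L$, $S=(1-\kappa_L(0))^{1/2}$ and $\eps=Ln^{-1/3}$. The assumption on the width gives
\begin{equation}\label{eq:eps}
\eps\le(Nd)^{-8/3}.
\end{equation}
Put $y_0=x/\sqrt d$. Let $\widetilde W_\ell$ be $W_\ell$ rescaled to have standard normal entries, and let $a=\widetilde W_{L+1}^\top\in\R^n$. Set $h_0(y)=y$ and $h_\ell(y)=n^{-1/2}\sigma(\widetilde W_\ell h_{\ell-1}(y))$. Let $\partial h_\ell$ be the Jacobian given by the chain rule. Define
\[
\Phi(y)=h_L(y)/S,\qquad J(y)=\chi^{-L/2}\partial h_L(y),\qquad F(y)=\ip{a,\Phi(y)}.
\]
Then $\Phi$ and $J$ are independent of $a$, and
\[
f(\sqrt d\,y)=SF(y),\qquad \nabla f(\sqrt d\,y)=d^{-1/2}\chi^{L/2}J(y)^\top a,\qquad \partial\Phi=\sqrt m\,J .
\]

An infinitely wide layer maps two unit vectors at distance $t\in(0,\sqrt2]$ to two unit vectors at distance
\[
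\phi(t)=\big(2-2\kappa(1-t^2/2)\big)^{1/2}.
\]
Let $\phi_\ell$ be the $\ell$-th iterate of $\phi$, and put
\[
\rho(t)=\frac{\phi_L(t)}{t\chi^{L/2}},\qquad \psi(t)=\frac{\phi_L(t)}S=\sqrt m\,t\rho(t).
\]
The next three lemmas are proved in Appendix \ref{app}. The only condition on the width that they use is $n\ge(dL)^8$.

\begin{lemma}\label{lem:scalar}
\begin{enumerate}
\item[(a)] The sequence $m_\ell$ is nondecreasing, and $\log m_\ell=o(\ell)$ as $\ell\to\infty$.
\item[(b)] For fixed $\delta>0$ and $0<t\le t'\le\sqrt2$, we have $\rho(t')\le\rho(t)\le C(t'/t)^\delta\rho(t')$. Moreover,
\[
m^{-1/2}\le\rho(t)\le Cm^{-1/2}t^{-\delta},\qquad t\le\psi(t)\le Ct^{1-\delta}.
\]
\item[(c)] We have $t\psi'(t)\ge c\psi(t)$ for $0<t\le c$.
\end{enumerate}
\end{lemma}

The second lemma describes the geometry of the last hidden layer. Let $\cB$ be the closed ball of radius $\eta_0$ around $y_0$. Let $\cQ\subset\cB$ be the grid \eqref{eq:grid} divided by $\sqrt d$.

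\begin{lemma}\label{lem:geometry}
There is $\eta_0=\eta_0(\sigma)\in(0,1/2)$ with the following property. Fix $\delta\in(0,1)$. With high probability over the hidden weights, these bounds hold for all distinct $y,y'\in\cB$, all distinct $z,z'\in\cQ$, and all unit vectors $u$.
\begin{enumerate}
\item[(a)] $\|\Phi(y)-\Phi(y')\|\le C\|y-y'\|^{1/2}$. If $y$ and $y'$ are unit vectors, then also $\|\Phi(y)-\Phi(y')\|=\psi(\|y-y'\|)+O(\eps)$.
\item[(b)] $c\le\|J(z)u\|\le C$ and $\|J(z)^\top J(z')\|\le C\rho(\|z-z'\|)^2+C\eps$.
\item[(c)] If $y=z+te$ with $t>0$ and $\|e\|=1$, then for some $\Theta=\Theta(z,y,u)\in[c,C]$,
\[
\ip{J(z)u,\Phi(y)-\Phi(z)}=\big(\Theta\ip{u,e}+O(\bar\xi)\big)\psi(t)\rho(t)+O(\eps),
\]
where $\bar\xi=\|z-y_0\|+t+|\ip{u,y_0}|+|\ip{e,y_0}|$.
\item[(d)] $\|J(z)^\top(\Phi(y)-\Phi(y'))\|\le Cm^{-1/2}\|y-y'\|^{1-\delta}+C\sqrt\eps$.
\end{enumerate}
\end{lemma}

The third lemma says that the margin at $x$ is of order $S$.

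\begin{lemma}\label{lem:margin}
We have $\lim_{s\downarrow0}\limsup_{d\to\infty}\P\big(|\bar f(x)|/S\notin[s,1/s]\big)=0$.
\end{lemma}

It therefore suffices to decide whether an attack changes $F$ by a vanishing or by a diverging amount. To do so, we condition on hidden weights that satisfy Lemma \ref{lem:geometry}. The vector $a$ remains standard Gaussian.

\subsubsection*{Proof of the first claim}

We may assume $\delta\le1$. By a union bound, it suffices to consider the two procedures obtained by giving the attack the constant $+1$ or $-1$ in place of $\tau$. We condition on the attack's internal randomness. We may also assume that its queries $z_1,\dots,z_N\in\cQ$ are distinct, since a repeated query can be replaced by a new one whose answer is ignored.

Let $P_i$ be the orthogonal projector onto the span of the columns of $J(z_1),\dots,J(z_i)$, with $P_0=0$. The first $i-1$ answers determine $P_i$ and $P_{i-1}a$. Given these answers, the $i$-th answer is equivalent to $(P_i-P_{i-1})a$. By induction, the conditional law of $a$ after $i$ answers is $\mathsf N(P_ia,I-P_i)$. Hence, for a fixed $\Delta\in\R^n$, the sequence $\ip{P_ia,\Delta}$ is a martingale whose increments are conditionally Gaussian with variances $\|(P_i-P_{i-1})\Delta\|^2$. It follows that
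\begin{equation}\label{eq:mart}
\E\exp\big(s\ip{P_Na,\Delta}-s^2\|P_N\Delta\|^2/2\big)=1\qquad(s\in\R).
\end{equation}

We next bound $\|P_N\Delta\|$ for every possible choice of queries. The hypothesis and $r\ge1$ give $N/m\le d^{-\delta/2}$. Distinct points of $\cQ$ are at least $d^{-K-1/2}$ apart, and Lemma \ref{lem:scalar}(b) gives $\rho(d^{-K-1/2})^2\le Cd^{\delta/4}/m$. By Lemma \ref{lem:geometry}(b), the off-diagonal part of the block matrix $(J(z_i)^\top J(z_j))_{i,j\le N}$ has norm at most $C(d^{-\delta/4}+N\eps)\to0$. The diagonal blocks are at least $cI$. Therefore
\[
\|P_N\Delta\|^2\le C\sum_{i\le N}\|J(z_i)^\top\Delta\|^2 .
\]
Take $\Delta=\Phi(y)-\Phi(y')$ and $t=\|y-y'\|$. We apply Lemma \ref{lem:geometry}(d) with exponent $\delta/4$. Parts (a) and (b) also give $\|J(z_i)^\top\Delta\|\le C\sqrt t$. Since $\min\{\sqrt\eps,\sqrt t\}\le(\eps t)^{1/4}$,
\[
\|P_N\Delta\|\le\Gamma(t):=C\sqrt N\big(m^{-1/2}t^{1-\delta/4}+(\eps t)^{1/4}\big).
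\]
This bound is deterministic. By \eqref{eq:mart}, the process $X(y)=\ip{P_Na,\Phi(y)-\Phi(y_0)}$ has sub-Gaussian increments with parameter $\Gamma(\|y-y'\|)$. Chaining over $2^{-j}\theta$-nets of the ball of radius $\theta$, and using \eqref{eq:eps}, gives
\[
\E\sup_{\|y-y_0\|\le\theta}|X(y)|\le C\sum_{j\ge0}\sqrt{d(j+1)}\,\Gamma(2^{-j}\theta)\le C\big(\theta^{\delta/4}+\sqrt{Nd}\,\eps^{1/4}\big)\to0 .
\]

It remains to treat the part of $a$ that the attack has not seen. Given all the answers, a returned direction $v$ is fixed, and
\[
Y(s)=\ip{(I-P_N)a,\Phi(y_0+sv)-\Phi(y_0)},\qquad|s|\le\theta,
\]
is a centered Gaussian process. Lemma \ref{lem:geometry}(a) gives $\E(Y(s)-Y(s'))^2\le C|s-s'|$. So $\E\sup|Y|\le C\sqrt\theta$ by Dudley's inequality. By Gaussian concentration, the maximum of this supremum over $N_{\rm out}$ directions has mean at most $C\sqrt{\theta\log(2N_{\rm out})}\to0$.

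Finally, $F(y_0+sv)-F(y_0)=X(y_0+sv)+Y(s)$. This tends to zero in probability, uniformly on the returned segments. Lemma \ref{lem:margin} completes the proof. \qed

\subsubsection*{Proof of the second claim}

Let $t_1=d^{-1/2}$. For a small constant $c_1>0$, set
\[
N'=\max\big\{1,\min\{N,\lfloor c_1\rho(t_1)^{-2}\rfloor\}\big\}.
\]
Choose $z_1=y_0,z_2,\dots,z_{N'}\in\cQ$ within distance $5t_1$ of $y_0$ and at mutual distances at least $t_1$. Such points exist: a maximal $2t_1$-separated subset of the ball of radius $4t_1$, chosen to contain its center, has at least $2^d$ points, and rounding to $\cQ$ moves each by at most $t_1/2$. Put
\[
M=\frac1{\sqrt{N'}}\sum_{i\le N'}J(z_i),\qquad g=M^\top a,\qquad y^\pm=y_0\pm\theta g/\sqrt d .
\]
With $x_i=\sqrt d\,z_i$, the point in the theorem is $\sqrt d\,y^-$ if $\tau=1$, and $\sqrt d\,y^+$ if $\tau=-1$.

By Lemma \ref{lem:geometry}(b), the terms $i\ne j$ contribute at most $C(N'-1)(\rho(t_1)^2+\eps)\le Cc_1+o(1)$ to $M^\top M$ in norm. So $cI\preceq M^\top M\preceq CI$ when $c_1$ is small. Let $\tilde g=(M^\top M)^{-1}g$ and $u=\tilde g/\|\tilde g\|$. Both $g$ and $\tilde g$ are centered Gaussian with covariance between $cI$ and $CI$. Hence, with high probability,
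\[
\|g\|\asymp\|\tilde g\|\asymp\sqrt d,\qquad \ip{u,g}\ge c\|g\|,\qquad |\ip{g,y_0}|+|\ip{\tilde g,y_0}|\le d^{1/4}.
\]
In particular, the perturbation has size at most $Cr$.

Write $y^+-z_i=te$ with $\|e\|=1$. Then $t\asymp\theta$, $e=g/\|g\|+O(1/r)$ and $\bar\xi=o(1)$, uniformly in $i$. Lemmas \ref{lem:geometry}(c) and \ref{lem:scalar}(b) give
\begin{align*}
\ip{J(z_i)u,\Phi(y^+)-\Phi(z_i)}&\ge c\sqrt m\,\theta\rho(\theta)^2-C\eps,\\
|\ip{J(z_i)u,\Phi(y_0)-\Phi(z_i)}|&\le C\sqrt m\,t_1\rho(t_1)^2+C\eps .
\end{align*}
Since $\theta/t_1=r$, we have $\rho(t_1)\le Cr^{1/4}\rho(\theta)$. So the main term in the second line is $O(r^{-1/2})$ times the main term in the first. The errors $C\eps$ are negligible, because $\sqrt m\,\theta\rho(\theta)^2\ge\theta/\sqrt m\ge(Nd)^{-1/2}$. Subtracting, summing over $i$, and using $\sqrt m\,\rho(\theta)\ge1$, we obtain
\[
\ip{M\tilde g,\Phi(y^+)-\Phi(y_0)}\ge c\,r\sqrt{N'}\rho(\theta)\ge c\min\big\{r\sqrt{N/m},\,r^{3/4}\big\}\to\infty .
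\]

The vector $M\tilde g$ is the projection of $a$ onto the range of $M$. Given $g$, the remainder $\ip{a-M\tilde g,\Phi(y^+)-\Phi(y_0)}$ is a centered Gaussian of variance at most $C\theta$, by Lemma \ref{lem:geometry}(a). Thus $F(y^+)-F(y_0)\to+\infty$ in probability. The same argument with $-u$ shows that $F(y^-)-F(y_0)\to-\infty$. Lemma \ref{lem:margin} completes the proof. \qed

\section{Proof of Theorem \ref{thm:one}}\label{sec:proofone}

\subsubsection*{Proof of the first and second claims}

Apply Theorem \ref{thm:many} with $N=1$. If $m_L=o(d)$, its second claim holds for any $r$ with $\sqrt{m_L}\ll r\ll\sqrt d$, and gives the step size $s_d=r\chi^{-L/2}$. If $\liminf m_L/d>0$ and $1\le r=o(\sqrt d)$, then $r^2/m_L=\theta^2d/m_L\le\theta$. So its first claim applies to the attack that returns the direction of $\nabla f(x)$.

If $L=O(\log d)$, then $m_L=d^{o(1)}$ by Lemma \ref{lem:scalar}(a), and we take $r=\sqrt{m_L}\log d$. \qed

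\subsubsection*{Proof of the third claim}

We first bound $m_L$ from below for any ordered $\sigma$. Let $s_\ell=1-\kappa_\ell(0)$. Then
\[
\frac{s_{\ell+1}}{s_\ell}=\sum_kp_k\sum_{i=0}^{k-1}(1-s_\ell)^i ,\qquad m_L=\prod_{\ell<L}\frac{\chi s_\ell}{s_{\ell+1}} .
\]
In particular $s_\ell\ge(1-p_0)^\ell$. Let $k_L=\lceil2(1-p_0)^{-L}\rceil$. The inner sum is always at most $k$. For $k>k_L$ and $\ell<L$, it is at most $1/s_\ell\le k/2$. Since $\log(\chi/s)\ge\chi-s$ for $0<s\le\chi<1$, we get
\[
\log m_L\ge\frac L2\,T_L,\qquad T_L:=\sum_{k>k_L}kp_k .
\]
The number $T_L$ is the squared Gaussian $L^2$ distance from $\sigma'$ to the polynomials of degree less than $k_L$.

The squared moduli of the Hermite coefficients of $e^{i\omega s}$ form the Poisson law with mean $\omega^2$. Suppose $\omega\ge\sqrt{2k_L}$. By Chebyshev's inequality, the projection of $\cos(\omega s)$ onto the polynomials of degree less than $k_L$ has norm at most $2/\omega$. Therefore
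\begin{equation}\label{eq:test}
\E[\sigma'(G)\cos(\omega G)]\le\sqrt{T_L}+2/\omega .
\end{equation}

Now let $\sigma_1(s)=b\sum_{j\ge1}j^{-2}\omega_j^{-1}\sin(\omega_js)$, with $\omega_j\ge1$. This function is $C^1$, and $\|\sigma_1\|_\infty,\|\sigma_1'\|_\infty\le2b$. Let $\sigma=c_0(\sigma_0+\sigma_1)$, where $c_0>0$ makes $\E\sigma(G)^2=1$. The inequalities in \eqref{eq:ordered} are strict. So for small $b>0$ the activation $\sigma$ is ordered and $c_0\in[1/2,2]$, whatever the frequencies are. We require
\begin{equation}\label{eq:freq}
\omega_j^{-1}+|\E[\sigma_0'(G)\cos(\omega_jG)]|=o(j^{-2})\qquad(j\to\infty).
\end{equation}
By the Riemann--Lebesgue lemma, this holds whenever the $\omega_j$ are large enough.

The expectation $\E[\cos(\omega G)\cos(\omega'G)]$ is always positive, and it is at least $1/2$ when $\omega=\omega'$. Hence $\E[\sigma_1'(G)\cos(\omega_jG)]\ge b/(2j^2)$. By \eqref{eq:test} and \eqref{eq:freq}, for all large $j$,
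\begin{equation}\label{eq:growth}
\omega_j^2\ge2k_L\quad\Longrightarrow\quad\log m_L\ge cLj^{-4}.
\end{equation}

Given $L=L(d)$, let $j(d)=\lceil(L/\log d)^{1/8}\rceil$. Since $j(d)\to\infty$, each value is taken for only finitely many $d$. We can therefore choose frequencies that satisfy \eqref{eq:freq} and $\omega_{j(d)}\ge\exp(L(d)^2)$ for all $d\ge2$. As $k_L\le e^{CL}$, \eqref{eq:growth} gives $\log m_L\ge c\sqrt{L\log d}\gg\log d$.

For the example of Remark \ref{rem:example}, condition \eqref{eq:freq} follows by integration by parts, and we apply \eqref{eq:growth} with $j=\lceil2\log_2L\rceil$. \qed

\subsubsection*{Proof of the fourth claim}

We use the theorem of Heathcote, Seneta and Vere-Jones \cite{hsv}; see also \cite[Theorem B]{lpp}. For a Galton--Watson process with mean $\chi\in(0,1)$, it states that $\P(Z_L>0)/\chi^L$ decreases to a limit, and that this limit is positive if and only if $\E[Z_1\log^+Z_1]<\infty$. This ratio is $1/m_L$. So $m_L$ is bounded under \eqref{eq:xlogx}. Otherwise $m_L\to\infty$, and we can choose $L(d)$ with $m_L\ge d$. In both cases the first claim applies. \qed

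\section{Finite differences succeed at every depth}\label{sec:fd}

The networks that resist gradient attacks are not robust. Let $e_1,\dots,e_{d-1}$ be an orthonormal basis of $x^\perp$, and use it to identify $x^\perp$ with $\R^{d-1}$. For a unit vector $v\in x^\perp$, let $x(v)=\sqrt{1-r^2/d}\;x+rv$. This point lies within distance $2r$ of $x$.

\begin{theorem}\label{thm:fd}
Let $\sigma$ be ordered, $n\ge(dL)^8$, $r\to\infty$ and $r=o(\sqrt d)$. Let $v$ be the unit vector proportional to $\sum_i[f(x(e_i))-f(x(-e_i))]e_i$. Then $x(-\tau v)$ is adversarial with high probability.
\end{theorem}

Since $r$ may diverge arbitrarily slowly, the distance from $x$ to the nearest adversarial point is bounded in probability.

\begin{proof}
Condition on hidden weights that satisfy Lemma \ref{lem:geometry}. Put $\theta=r/\sqrt d$, $y(v)=x(v)/\sqrt d$ and $\gamma=\psi(2\theta)\ge2\theta$. The function
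\[
\Psi(s)=\psi(\sqrt{2s})^2/2=(1-\kappa_L(1-s))/S^2
\]
is increasing and concave on $[0,1]$. For unit vectors $y,y'\in\cB$, Lemma \ref{lem:geometry}(a) gives
\[
\|\Phi(y)-\Phi(y')\|^2=2\Psi(1-\ip{y,y'})+O(\eps).
\]
Let $M$ have columns $M_i=\Phi(y(e_i))-\Phi(y(-e_i))$. For a unit vector $w\in x^\perp$, let $\Delta_w=\Phi(y(w))-\Phi(y_0)$. Since $1-\ip{y(w),y(w')}=\theta^2(1-\ip{w,w'})$, polarization gives
\[
\ip{M_i,M_j}=\gamma^2\mathbf 1_{i=j}+O(\eps),\qquad
\ip{M_i,\Delta_w}=\Psi(\theta^2(1+w_i))-\Psi(\theta^2(1-w_i))+O(\eps).
\]
We have $\eps\le d^{-8/3}$ and $\gamma^2\ge1/d$. Hence $\|\gamma^{-2}M^\top M-I\|\to0$ and $\|\Delta_w\|\le2\gamma$. By concavity and Lemma \ref{lem:scalar}(c), for every unit $w$,
\[
\ip{Mw,\Delta_w}\ge2\theta^2\Psi'(2\theta^2)-C\sqrt d\,\eps\ge c\gamma^2 .
\]

Let $g=M^\top a$, so that $v=g/\|g\|$. With high probability $\|g\|\ge c\gamma\sqrt d\ge cr$. Given $g$, the variable $\pm(F(y(\pm v))-F(y_0))$ is Gaussian with variance at most $4\gamma^2=o(1)$. Its mean is
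\[
\pm\ip{M(M^\top M)^{-1}g,\Delta_{\pm v}}=\gamma^{-2}\|g\|\big(\ip{M(\pm v),\Delta_{\pm v}}+o(\gamma^2)\big)\ge cr\to\infty .
\]
Lemma \ref{lem:margin} completes the proof.
\end{proof}

\begin{thebibliography}{DMSV24}
\bibitem[ACW18]{acw} A. Athalye, N. Carlini and D. Wagner. Obfuscated gradients give a false sense of security: Circumventing defenses to adversarial examples. \emph{ICML}, 2018.
\bibitem[BBC21]{bbc} P. Bartlett, S. Bubeck and Y. Cherapanamjeri. Adversarial examples in multi-layer random ReLU networks. \emph{NeurIPS}, 2021.
\bibitem[BCGT21]{bcgt} S. Bubeck, Y. Cherapanamjeri, G. Gidel and R. Tachet des Combes. A single gradient step finds adversarial examples on random two-layers neural networks. \emph{NeurIPS}, 2021.
\bibitem[BFL+17]{balduzzi} D. Balduzzi, M. Frean, L. Leary, J. P. Lewis, K. W.-D. Ma and B. McWilliams. The shattered gradients problem: If resnets are the answer, then what is the question? \emph{ICML}, 2017.
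\bibitem[DFS16]{dfs} A. Daniely, R. Frostig and Y. Singer. Toward deeper understanding of neural networks: The power of initialization and a dual view on expressivity. \emph{NeurIPS}, 2016.
\bibitem[DM26]{dm} A. Daniely and I. Mehalel. Most convolutional networks suffer from small adversarial perturbations. arXiv:2602.03415, 2026.
\bibitem[DMSV24]{dmsv} S. Di Lillo, D. Marinucci, M. Salvi and S. Vigogna. Spectral complexity of deep neural networks. arXiv:2405.09541, 2024.
\bibitem[DS20]{ds} A. Daniely and H. Schacham. Most ReLU networks suffer from $\ell^2$ adversarial perturbations. \emph{NeurIPS}, 2020.
\bibitem[Goo18]{goodfellow} I. Goodfellow. Gradient masking causes CLEVER to overestimate adversarial perturbation size. arXiv:1804.07870, 2018.
\bibitem[GSS15]{gss} I. Goodfellow, J. Shlens and C. Szegedy. Explaining and harnessing adversarial examples. \emph{ICLR}, 2015.
\bibitem[GU20]{gu} G. G{\l}uch and R. Urbanke. Query complexity of adversarial attacks. arXiv:2010.01039, 2020.
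\bibitem[HSV67]{hsv} C. R. Heathcote, E. Seneta and D. Vere-Jones. A refinement of two theorems in the theory of branching processes. \emph{Theory Probab. Appl.}, 12:297--301, 1967.
\bibitem[LPP95]{lpp} R. Lyons, R. Pemantle and Y. Peres. Conceptual proofs of $L\log L$ criteria for mean behavior of branching processes. \emph{Ann. Probab.}, 23:1125--1138, 1995.
\bibitem[LT20]{lt} T. Liang and H. Tran-Bach. Mehler's formula, branching process, and compositional kernels of deep neural networks. arXiv:2004.04767, 2020.
\bibitem[MW22]{mw} A. Montanari and Y. Wu. Adversarial examples in random neural networks with general activations. arXiv:2203.17209, 2022.
\bibitem[PLR+16]{poole} B. Poole, S. Lahiri, M. Raghu, J. Sohl-Dickstein and S. Ganguli. Exponential expressivity in deep neural networks through transient chaos. \emph{NeurIPS}, 2016.
\bibitem[SZS+14]{szegedy} C. Szegedy, W. Zaremba, I. Sutskever, J. Bruna, D. Erhan, I. Goodfellow and R. Fergus. Intriguing properties of neural networks. \emph{ICLR}, 2014.
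\bibitem[TCBM20]{tcbm} F. Tram\`er, N. Carlini, W. Brendel and A. Madry. On adaptive attacks to adversarial example defenses. \emph{NeurIPS}, 2020.
\bibitem[Ver18]{vershynin} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\end{thebibliography}

\appendix
\section{Proofs of the supporting lemmas}\label{app}

For $t\in(0,\sqrt2]$ and $q=1-t^2/2$, define
\[
A(t)=\frac{\phi(t)^2}{t^2}=\sum_kp_k\sum_{i=0}^{k-1}q^i,\qquad B(t)=\kappa'(q),\qquad R(t)=t^2\kappa''(q).
\]
The function $A$ is nonincreasing, $0<1-p_0\le A\le\chi$, and $0\le B\le A$. Both $A$ and $B$ tend to $\chi$ as $t\downarrow0$. Fix $t_*\in(0,1]$ such that $B\ge A/2$ on $(0,t_*]$. Since $\phi$ increases and $\phi(t)/t$ does not,
\begin{equation}\label{eq:loglip}
|\log\phi(t)-\log\phi(t')|\le|\log t-\log t'| .
\end{equation}

\subsection{Proof of Lemma \ref{lem:scalar}}

For every $\ell$,
\begin{equation}\label{eq:product}
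\frac{\phi_\ell(t)^2}{t^2\chi^\ell}=\prod_{j<\ell}\frac{A(\phi_j(t))}\chi\ \ge\ \frac1{m_\ell}.
\end{equation}
Indeed, the product is nonincreasing in $t$ and equals $1/m_\ell$ at $t=\sqrt2$. Its factors are at most one. They tend to one as $j\to\infty$, because $\phi_j(t)\le\chi^{j/2}t$. This proves (a) and the monotonicity of $\rho$.

For (b), let $j$ be the least integer with $\phi_j(t')\le t$. Then $j\le1+C\log(t'/t)$. Consider the product in \eqref{eq:product} at $t'$, with $L+j$ factors. Dropping the last $j$ factors shows that it is at most $\rho(t')^2$. Separating the first $j$ factors shows that it is at least $\rho(\phi_j(t'))^2/m_j\ge\rho(t)^2/m_j$. So $\rho(t)^2\le m_j\rho(t')^2$, and (a) gives the first assertion. The others follow by taking $t'=\sqrt2$.

For (c), let $t\le1$ and $s=t^2/2$. Then $\sum_{i<k}(q^i-q^{k-1})\le\min\{k^2s,1/s\}$ and $t^2k^2q^{k-2}\le8k^2se^{-ks}$. Hence
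\[
A(t)-B(t)+R(t)\le C\sum_{k\ge1}kp_k\min\{kt^2,(kt^2)^{-1}\}.
\]
For each $k$, the minimum sums to at most $2/(1-\chi)$ along an orbit of $\phi$, because $\phi(t)^2\le\chi t^2$. Consequently, for any finite sequence $t_\ell\in(0,t_*]$ with $t_\ell\asymp\phi_\ell(t)$,
\begin{equation}\label{eq:summable}
\sum_\ell\big(A(t_\ell)-B(t_\ell)+R(t_\ell)\big)\le C,\qquad \prod_\ell\frac{B(t_\ell)}{A(t_\ell)}\ge c .
\end{equation}
Now $t\phi'(t)/\phi(t)=B(t)/A(t)$. By the chain rule, $t\psi'(t)/\psi(t)$ is the product in \eqref{eq:summable} over $\ell<L$, with $t_\ell=\phi_\ell(t)$. This proves (c). \qed

\subsection{Proof of Lemma \ref{lem:geometry}}

We first compute the moments of one neuron. We then follow two fixed inputs through the network, and finally take a union bound.

Let $h\ne h'$ be vectors with norms in $[1/2,2]$, and let $u,u'$ be unit vectors. Write $h'-h=te$ with $\|e\|=1$, and assume $0<t\le1$. For a standard Gaussian vector $w$, put
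\[
H=\sigma(\ip{w,h}),\qquad U=\sigma'(\ip{w,h})\ip{w,u}.
\]
Define $H',U'$ in the same way from $h',u'$, and let $D=(H'-H)/t$. Since $\sigma$ is Lipschitz, these five variables have sub-Gaussian norm at most $C$. We measure the deviation from the unit sphere and its tangent spaces by
\[
\zeta=\big|\|h\|^2-1\big|+\big|\|h'\|^2-1\big|+|\ip{e,h+h'}|,\qquad \xi=\zeta+|\ip{u,h}|+|\ip{u',h'}| .
\]

\begin{lemma}\label{lem:layer}
The following hold, and so do their analogues for $H'$ and $U'$.
\begin{enumerate}
\item[(i)] We have
\begin{gather*}
\E D^2=A(t)+O(\zeta),\qquad \E U^2=\chi+O(\xi),\qquad \E[UD]=B(t)\ip{u,e}+O(\xi),\\
\E[UU']=B(t)\ip{u,u'}-R(t)\ip{u,e}\ip{u',e}+O(\xi).
\end{gather*}
\item[(ii)] There are positive constants $\eta_1\le t_*$ and $\lambda_*,\chi_*$, with $\lambda_*^2<\chi_*<1$, such that if
\begin{equation}\label{eq:near}
\max\big\{t,\ \big|\|h\|^2-1\big|,\ \big|\|h'\|^2-1\big|\big\}\le\eta_1,
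\end{equation}
then $\E D^2\ge\chi_*$, $\E U^2\ge\chi_*$, and
\[
|\E H^2-1|\le\lambda_*\big|\|h\|^2-1\big|,\quad |\E[UH]|\le\lambda_*|\ip{u,h}|,\quad |\E[D(H+H')]|\le\lambda_*|\ip{e,h+h'}| .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Suppose first that $\xi=0$. On the unit sphere, $\E[HH']=\kappa(\ip{h,h'})$ by Mehler's formula. Differentiate this identity along great circles in the directions $u$ and $u'$, using dominated convergence. With $q=1-t^2/2$, we get
\[
\E[UH']=\kappa'(q)\ip{u,h'},\qquad \E[UU']=\kappa'(q)\ip{u,u'}+\kappa''(q)\ip{u,h'}\ip{u',h}.
\]
By independence, $\E[UH]=0$ and $\E U^2=\chi$. Also $\ip{u,h'}=t\ip{u,e}$ and $\ip{u',h}=-t\ip{u',e}$. So all four formulas are exact in this case.

In general, both sides of each formula are bounded, so we may assume that its error parameter ($\zeta$ or $\xi$) is small. Write $h=\ip{h,e}e+\nu v$, where $\nu>0$ and $v\perp e$ is a unit vector. Then $\ip{h,e}=-t/2+O(\zeta)$ and $\nu^2=1-t^2/4+O(\zeta)$. Let
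\[
\tilde h=-\tfrac t2e+\sqrt{1-t^2/4}\;v,\qquad T=I+(\tilde h-h)v^\top/\nu .
\]
Then $\|T-I\|\le C\zeta$ and $Te=e$, and $Th,Th'$ are unit vectors.

Replacing $(w,h,h',u,u')$ by $(T^{-\top}w,Th,Th',Tu,Tu')$ leaves the five variables unchanged. The map $T$ differs from the identity only on a plane. So the density of $T^{-\top}w$ with respect to the law of $w$ is $1+O(\zeta)$ in $L^2$. By Cauchy--Schwarz, replacing $T^{-\top}w$ by $w$ changes each moment by $O(\zeta)$. Finally, $Tu$ and $Tu'$ lie within $O(\xi)$ of unit vectors orthogonal to $Th$ and $Th'$, and $U,U'$ are linear in $u,u'$. The exact case now gives (i).

(ii) Let $\chi_2=\E[G^2\sigma'(G)^2]$. Cauchy--Schwarz gives $\lambda^2\le\chi_2$. Equality would force $s\sigma'(s)=\lambda\sigma(s)$ almost everywhere, so that $\sigma$ is a multiple of $|s|^\lambda$ on each half-line. This is impossible, since $\sigma$ is Lipschitz and non-constant and $|\lambda|<1$. So we can choose constants with $\lambda^2<\lambda_*^2<\chi_*<\min\{\chi,\chi_2\}$.

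The function $V(s)=\E\sigma(\sqrt sG)^2$ is smooth on $(0,\infty)$, with $V(1)=1$ and $V'(1)=\lambda$. We have
\[
\E H^2=V(\|h\|^2),\qquad \E[UH]=V'(\|h\|^2)\ip{u,h},\qquad \E[D(H+H')]=\frac{V(\|h'\|^2)-V(\|h\|^2)}t .
\]
Since $\|h'\|^2-\|h\|^2=t\ip{e,h+h'}$, the three upper bounds follow from the mean value theorem when $\eta_1$ is small.

Next, $\E U^2$ is a convex combination of $\E\sigma'(\|h\|G)^2$ and $\E[G^2\sigma'(\|h\|G)^2]$. These tend to $\chi$ and $\chi_2$ as $\|h\|\to1$, which gives the lower bound for $U$. To get the one for $D$, put $X=\ip{w,h}$ and $Y=\ip{w,e}$. It suffices to show that $D-\sigma'(X)Y\to0$ in $L^2$ as $t\to0$, uniformly in $h$ and $e$. Let
\[
\Omega_t(s)=\sup_{0<|z|\le\sqrt t}\Big|\frac{\sigma(s+z)-\sigma(s)}z-\sigma'(s)\Big| .
\]
Then $|D-\sigma'(X)Y|\le|Y|\Omega_t(X)+C|Y|\mathbf 1_{|Y|>t^{-1/2}}$. The function $\Omega_t$ is bounded and tends to zero almost everywhere. The density of $X$ is at most four times that of $2G$. Cauchy--Schwarz and dominated convergence finish the proof.
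\end{proof}

\begin{lemma}\label{lem:two}
The following holds if $\eta_0=\eta_0(\sigma)$ is small enough. Fix distinct $y,y'\in\cB$ and unit vectors $u,u'$. Define $t,e,\zeta,\xi$ as above, with $(h,h')=(y,y')$. With probability at least $1-CL\exp(-cn^{1/3})$, all hidden vectors at $y$ and $y'$ are nonzero, and for some $\Theta\in[c,C]$,
\begin{gather}
\|\Phi(y')-\Phi(y)\|=\psi(t)e^{O(\zeta+\eps)},\qquad \|J(y)u\|\asymp\|J(y')u'\|\asymp1,\label{eq:two1}\\
\ip{J(y)u,\Phi(y')-\Phi(y)}=\big(\Theta\ip{u,e}+O(\xi)\big)\psi(t)\rho(t)+O(\eps),\label{eq:two2}\\
|\ip{J(y)u,J(y')u'}|\le C\rho(t)^2+C\eps.\label{eq:two3}
\end{gather}
\end{lemma}

\begin{proof}
Put $\eps_1=n^{-1/3}$, so that $\eps=L\eps_1$. Let $h_\ell=h_\ell(y)$ and $h'_\ell=h_\ell(y')$. Let $u_\ell,u_\ell'$ be the unit vectors along $\partial h_\ell(y)u$ and $\partial h_\ell(y')u'$. Define $t_\ell,e_\ell,\zeta_\ell,\xi_\ell$ from these four vectors. Note that $\zeta\le\xi\le C$.

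Given the first $\ell$ layers, consider the five vectors
\[
h_{\ell+1},\quad h'_{\ell+1},\quad \frac{h'_{\ell+1}-h_{\ell+1}}{t_\ell},\quad \frac{\partial h_{\ell+1}(y)u}{\|\partial h_\ell(y)u\|},\quad \frac{\partial h_{\ell+1}(y')u'}{\|\partial h_\ell(y')u'\|}.
\]
Their coordinates are $n$ independent copies of $n^{-1/2}(H,H',D,U,U')$. Suppose that \eqref{eq:near} holds up to layer $\ell$. By Bernstein's inequality, all inner products of these vectors are within $\eps_1$ of their means, except with probability $C\exp(-cn^{1/3})$. We exclude these $L$ exceptional events.

\emph{Lengths.} Fix $\beta\in(\lambda_*/\sqrt{\chi_*},1)$. As long as \eqref{eq:near} holds, the last three vectors have squared norm at least $\chi_*-\eps_1$. By Lemma \ref{lem:layer}(ii), each of the five summands of $\xi_{\ell+1}$ is at most $\beta$ times the corresponding summand of $\xi_\ell$, plus $C\eps_1$. Hence
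\[
\zeta_\ell\le\beta^\ell\zeta+C\eps_1,\qquad \xi_\ell\le\beta^\ell\xi+C\eps_1,
\]
and $\|h_\ell\|^2,\|h'_\ell\|^2$ stay within $3\eta_0+C\eps_1$ of one. Lemma \ref{lem:layer}(i) gives $t_{\ell+1}=\phi(t_\ell)e^{O(\zeta_\ell+\eps_1)}$. By \eqref{eq:loglip}, the logarithmic errors add up, so
\begin{equation}\label{eq:tl}
t_\ell=\phi_\ell(t)e^{O(\zeta+\eps)}\le C\eta_0 .
\end{equation}
These constants do not depend on $\eta_0$. For small $\eta_0$, induction therefore shows that \eqref{eq:near} holds at every layer. Similarly, each layer multiplies $\|\partial h_\ell(y)u\|^2$ by $\chi e^{O(\xi_\ell+\eps_1)}$, and likewise at $y'$. This proves \eqref{eq:two1}.

\emph{Angles between a chord and a tangent.} Let $\pi_\ell=\prod_{j<\ell}\sqrt{A(t_j)/\chi}$, so that $c\pi_\ell\le\pi_{\ell+1}\le\pi_\ell$. The length estimates give
\[
\pi_\ell\asymp\frac{t_\ell}{t\chi^{\ell/2}}\asymp\frac{\phi_\ell(t)}{t\chi^{\ell/2}}.
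\]
By \eqref{eq:product} and Lemma \ref{lem:scalar}(a),
\begin{equation}\label{eq:pi}
\pi_L\asymp\rho(t),\qquad \sum_{\ell<L}\beta^\ell\pi_{\ell+1}^{-2}\le C\sum_{\ell\ge0}\beta^\ell m_{\ell+1}\le C .
\end{equation}
Put $\alpha_\ell=\ip{u_\ell,e_\ell}$ and $\alpha'_\ell=\ip{u'_\ell,e_\ell}$. Lemma \ref{lem:layer}(i) gives
\[
\alpha_{\ell+1}=\mu_\ell\alpha_\ell+O(\beta^\ell\xi+\eps_1),\qquad
\mu_\ell=\frac{B(t_\ell)}{\sqrt{\chi A(t_\ell)}}=\frac{B(t_\ell)}{A(t_\ell)}\cdot\frac{\pi_{\ell+1}}{\pi_\ell}.
\]
An error made in step $j$ reaches layer $\ell$ multiplied by at most $\pi_\ell/\pi_{j+1}\le1$. So \eqref{eq:summable}, \eqref{eq:tl} and \eqref{eq:pi} yield
\[
\alpha_\ell=\Theta_\ell\pi_\ell\alpha_0+O(\xi\pi_\ell+\eps),\qquad \Theta_\ell\in[c,1],
\]
and the same holds for $\alpha'_\ell$. Taking $\ell=L$ and multiplying by the lengths in \eqref{eq:two1} proves \eqref{eq:two2}.

\emph{Angles between two tangents.} Put $\gamma_\ell=\ip{u_\ell,u'_\ell}$. Lemma \ref{lem:layer}(i) gives
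\[
\gamma_{\ell+1}=\frac{B(t_\ell)}\chi\gamma_\ell-\frac{R(t_\ell)}\chi\alpha_\ell\alpha_\ell'+O(\beta^\ell+\eps_1).
\]
Here $B(t_\ell)/\chi\le\pi_{\ell+1}^2/\pi_\ell^2$ and $|\alpha_\ell\alpha_\ell'|\le C(\pi_\ell^2+\eps)$. By \eqref{eq:summable} and \eqref{eq:pi},
\[
|\gamma_L|\le\pi_L^2+C\sum_{\ell<L}\frac{\pi_L^2}{\pi_{\ell+1}^2}\Big(R(t_\ell)(\pi_\ell^2+\eps)+\beta^\ell+\eps_1\Big)\le C(\pi_L^2+\eps).
\]
This proves \eqref{eq:two3}.
\end{proof}

We can now prove Lemma \ref{lem:geometry}. Let $\eta=\exp(-n^{1/5})$. Since $d,L\le n^{1/8}$, we have $e^{CL}\eta^c\le\eps$ for any constants $c,C$ and large $d$. With high probability $\|\widetilde W_\ell\|\le3\sqrt n$ for all $\ell\le L$. Since $S^2\ge(1-p_0)^L$, the map $\Phi$ is then $e^{CL}$-Lipschitz, and $\|J\|\le e^{CL}$ everywhere.

Let $\mathcal N\subset\cB$ be the union of $\cQ$, an $\eta$-net of $\cB$, and an $\eta$-net of the set of unit vectors in $\cB$. Let $\mathcal U$ be an $\eta$-net of the unit sphere. Both can be chosen with log-cardinality at most $Cdn^{1/5}=o(n^{1/3})$. So with high probability Lemma \ref{lem:two} holds for all distinct $y,y'\in\mathcal N$ and all $u,u'\in\mathcal U$. Rounding the unit vectors to $\mathcal U$ gives (b).

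For (a) and (c), let $t$ be the distance between the two points involved. If $t\le\sqrt\eta$, the increment of $\Phi$ is at most $e^{CL}t\le\sqrt t\le\eps$, and $\psi(t)\le C\sqrt t\le\eps$. So both statements hold. If $t>\sqrt\eta$, round the points to $\mathcal N$, keeping grid points fixed and, for the second assertion of (a), keeping unit vectors on the sphere. This changes $\Phi$ by at most $e^{CL}\eta\le\min\{\eps,\sqrt t\}$. It changes $e$ and $\log t$ by $O(\sqrt\eta)$, and by \eqref{eq:loglip} the same is true of $\log\psi(t)$ and $\log\rho(t)$. Now (a) follows from \eqref{eq:two1}, since $\zeta=0$ for two unit vectors. Part (c) follows from \eqref{eq:two2} with $u'=u$, since then $\xi\le C\bar\xi$.

For (d), suppose first that $m>1/\eps$. Lemma \ref{lem:scalar}(b) gives $\psi(t)\rho(t)\le Cm^{-1/2}$. By (c), $\|J(z)^\top(\Phi(y)-\Phi(z))\|\le C\sqrt\eps$ for all $y\in\cB$. The triangle inequality gives (d).

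Suppose now that $m\le1/\eps$. Fix $z\in\cQ$, $u\in\mathcal U$ and distinct $y,y'\in\mathcal N$. Write $y'-y=te$ and $y(s)=y+ste$ for $s\in[0,1]$. For each $s$ with $y(s)\ne z$, apply Lemma \ref{lem:two} to the points $z,y(s)$ and the directions $u,e$. On its event the hidden vectors at $y(s)$ are nonzero. So almost surely on that event $\sigma$ is differentiable at all the pre-activations, and $\frac d{ds}\Phi(y(s))=t\sqrt m\,J(y(s))e$.

By Fubini's theorem and Markov's inequality, the set of $s$ for which this identity or \eqref{eq:two3} fails has measure at most $\eta$, except with probability $\exp(-cn^{1/3})$. We take a union bound over $z,u,y,y'$. Integrating along the segment, and using the Lipschitz bound on the exceptional set, gives
\[
|\ip{J(z)u,\Phi(y')-\Phi(y)}|\le Ct\sqrt m\int_0^1\big(\rho(\|y(s)-z\|)^2+\eps\big)\,ds+e^{CL}\eta .
\]
We have $\|y(s)-z\|\ge t|s-s_0|$ for some $s_0\in\R$. By Lemma \ref{lem:scalar}(b), $\rho(\|y(s)-z\|)^2\le Cm^{-1}(t|s-s_0|)^{-\delta}$. So the right side is at most $Cm^{-1/2}t^{1-\delta}+C\sqrt\eps$. Rounding extends this bound to all $y,y',u$. \qed

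\subsection{Proof of Lemma \ref{lem:margin}}

Let $F_*=\med(f)/S$, so that $\bar f(x)/S=F(y_0)-F_*$. By rotation invariance, $F(y)-F_*$ has the same law for every unit vector $y$. Given the hidden weights, $F(y)-F(y')$ is a centered Gaussian with standard deviation $\|\Phi(y)-\Phi(y')\|$.

For the upper bound, let $Y$ be uniform on the unit sphere and independent of the network. Join $y_0$ to $Y$ by at most $C$ unit vectors whose consecutive distances are at most $\eta_0$. Apply Lemma \ref{lem:geometry}(a) to each link, using rotation invariance. This gives $\|\Phi(y_0)-\Phi(Y)\|\le C$ with high probability. Since $F_*$ is a median,
\[
\P(|F(y_0)-F_*|>1/s)\le2\,\P(|F(y_0)-F(Y)|>1/s)\le Cs+o(1).
\]

For the lower bound, let $Y,Y'$ be uniform among the unit vectors at distance $\eta_0/2$ from $y_0$, independent of each other and of the network. With high probability $\|Y-Y'\|\ge\eta_0/2$. By Lemmas \ref{lem:geometry}(a) and \ref{lem:scalar}(b), with high probability $\|\Phi(Y)-\Phi(Y')\|\ge\eta_0/4$. Conditioning on the network and applying Jensen's inequality,
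\begin{align*}
\P(|F(y_0)-F_*|\le s)^2&\le\P\big(|F(Y)-F_*|\le s,\ |F(Y')-F_*|\le s\big)\\
&\le\P(|F(Y)-F(Y')|\le2s)\le Cs+o(1).
\end{align*}
Letting $d\to\infty$ and then $s\downarrow0$ completes the proof. \qed

\end{document}
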